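# Negative Transfer at Every Tuning: Sharp Risk Rates for Greedy Coupled Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled training fits a deployment model together with a second model that also sees training-only features, and ties the two together on unlabeled data. A coupling weight is meant to keep the extra information from doing harm. We show that no weight achieves this for Alternating Forward Selection, the greedy algorithm proposed for high-dimensional coupled training. We construct a well-specified problem with $n$ labels on which both labeled-only and Two-Stage forward selection recover the target exactly. On the same problem, the coupled algorithm has squared error at least of order $n^{-1/3}$ at every weight and every iteration. This exponent is sharp. We determine, up to logarithms, the worst-case risk of the optimally tuned algorithm and its U-shaped dependence on the weight. A change of variables restores the minimax rate $n^{-1/2}$.

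## 1. Introduction

A learner may have features at training time that the deployed predictor will not see, along with many unlabeled examples. Using them risks *negative transfer*, in which the final predictor is worse than one trained on the labeled data alone. Shi, Hagrass and Klusowski (2026), cited below as SHK, address this with a coupled objective governed by a weight $\lambda$. For nested model classes, its exact minimizer reduces to labeled least squares as $\lambda\to0$, which suggests that tuning $\lambda$ makes the method safe.

For large dictionaries, SHK replace exact minimization by a greedy algorithm. The iteration count is then the regularizer, and the estimator is a point on the greedy path. We ask how good the best point on any such path can be.

**Problem Formulation.** We observe $n$ i.i.d. labeled samples $(X_i,W_i,Y_i)$ from a distribution $P$, and $m\ge n$ independent unlabeled samples $(X_j,W_j)$. Put $N=n+m$, $\mu=\mathbb E[Y\mid X]$ and $\eta=\mathbb E[Y\mid X,W]$. The goal is to estimate $\mu$.

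The deployment model $f$ uses a finite dictionary $\mathcal D_f$ of functions of $X$. The rich-view model $g$ uses a finite dictionary $\mathcal D_g$ of functions of $(X,W)$. With $\|\cdot\|$ the $L^2(P)$ norm, the atomic norm is
$$\|h\|_{\mathcal D}=\inf\Big\{\sum_{\phi\in\mathcal D}|c_\phi|\,\|\phi\| : h=\sum_{\phi\in\mathcal D}c_\phi\phi\Big\}.$$
For $V\in[1,\infty]$, let $\mathcal P(V)$ consist of the instances $(P,\mathcal D_f,\mathcal D_g)$ with
$$|Y|\le1,\qquad \mathcal D_f\subseteq\mathcal D_g,\qquad |\mathcal D_g|\le N^6,\qquad \|\mu\|_{\mathcal D_f}\le1,\qquad \|\eta-\mu\|_{\mathcal D_g}\le V .$$
Thus $V$ measures the complexity of the privileged signal, and $V=\infty$ leaves it unrestricted.

**Two Benchmarks.** *Labeled-only forward selection* regresses $Y$ on $\mathcal D_f$. It attains squared error $n^{-1/2}$ on $\mathcal P(\infty)$, up to logarithms (Barron et al., 2008). *Two-Stage forward selection* first regresses $Y$ on $\mathcal D_g$ and imputes the missing labels. It then runs forward selection over $\mathcal D_f$ on all $N$ points. Each stage has its own number of steps.

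**Our Contributions.**

- **Unavoidable Negative Transfer.** On a single instance, both benchmarks are exact while the coupled algorithm fails at all weights and iterations (Theorem 2.1).
- **Sharp Rates.** Up to logarithms, the optimally tuned worst-case risk is $\sqrt{\min\{m/n,\,V,\,n^{1/3}\}/n}$ (Theorem 2.3). We also determine the risk as a function of $\lambda$ (Theorem 2.5).
- **A Remedy.** Alternating between $f$ and $g-f$ gives the minimax rate for the same objective (Theorem 3.1).

### 1.1 Alternating Forward Selection

Write $\sum_L$ and $\sum_U$ for sums over labeled and unlabeled samples. Up to a factor $N$, the objective of SHK is
$$\hat{\mathcal L}(f,g)=\sum_L(Y-f)^2+\sum_U(g-f)^2+\lambda\sum_L(Y-g)^2 .$$
Alternating Forward Selection (AFS) starts from $f_0=g_0=0$. Iteration $k$ has two steps.

1. **The $f$-step.** Add the atom of $\mathcal D_f$ for which a refit of $f$ on all its selected atoms makes $\hat{\mathcal L}(f,g_{k-1})$ smallest. Call the refit $f_k$.
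2. **The $g$-step.** Do the same over $\mathcal D_g$ for $\hat{\mathcal L}(f_k,g)$, obtaining $g_k$.

As in Algorithm 1 of SHK, an atom is eligible only if it lies outside the current span on the weighted sample. If none is eligible, the step only refits. Ties may be broken arbitrarily. The signs and scales of the atoms do not affect the iterates.

**Negative Transfer.** Two mechanisms drive our main example.

When $\lambda$ is small, moving one model at an unlabeled point is penalized by disagreement with the other. Atoms that cover labeled points and miss unlabeled ones escape this penalty, so AFS memorizes the labels.

When $\lambda$ is large, the rich-view model dictates the order of selection. It first fits many small privileged effects, and the deployment model inherits their estimation noise before reaching its own signal.

### 1.2 Related Work

**Privileged Information.** The closest work is SHK. Their risk bound (Theorem 2.7) and optimization bound (Theorem 3.1), combined with the bound $\rho_\star\le1$ on their correlation score, give nothing smaller than order $\sqrt N/n$. They prove no lower bounds. Our upper bounds follow their strategy, with a finer normalization of the atoms and a second comparator.

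Xia and Wainwright (2024) exhibit negative transfer for Two-Stage regression. Yamamoto and Wainwright (2026) show that a student matched to a biased teacher can be inconsistent. Our lower bounds concern the coupled method that was designed to prevent such failures.

**Semi-Supervised Learning.** Unlabeled data can increase the error of least-squares classifiers (Krijthe and Loog, 2016). Wu, Yang and Sun (2026) derive a risk that is U-shaped in the number of rounds of linear self-training. Neither work involves greedy selection or a privileged view.

**Greedy Approximation.** Barron et al. (2008) give the supervised risk theory. Siegel and Xu (2022) and Klusowski and Siegel (2023) construct dictionaries on which greedy approximation of a known function is slow. Our bounds are statistical: they concern prediction error and hold however long the algorithm runs.

### 1.3 Notation

Let $T$ clip values to $[-1,1]$, and put $\ell_{k,\lambda}=\|Tf_k-\mu\|^2$. Clipping can only reduce the error, so our lower bounds also apply to $f_k$. Define
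$$t=\frac{n\lambda}{m+n\lambda},\qquad \kappa=\frac{m}{n(1+\lambda)},\qquad Q=\min\Big\{\frac mn,\;V,\;n^{1/3}\Big\}.$$
Throughout, $n$ exceeds a universal constant. The constants $c,C,C_0>0$, and those implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$, are universal.

## 2. Risk Bounds

**A Hard Instance.** We begin with a problem on which tuning cannot help.

**Theorem 2.1 (Negative Transfer at Every Tuning).** *If $Q\ge C_0\log n$, there is an instance in $\mathcal P(V)$, with $\eta\in\operatorname{span}\mathcal D_g$, on which the following hold with probability at least $1-1/n$.*

*(i) $\ell_{k,\lambda}\ge c\sqrt{Q/n}$ for all $\lambda\ge0$ and all $k\ge0$.*

*(ii) Both benchmarks return $\mu$ exactly, after deterministic numbers of steps.*

*If also $m\ge C_0n\sqrt{nQ}$, the instance can be chosen so that $X$ takes at most $3\sqrt{nQ}$ values, $W\in\{0,1\}$, and every atom has the form $\mathbf 1\{X=x\}$ or $W\,\mathbf 1\{X=x\}$.*

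**Remark 2.2 (Scope).** Part (i) covers every data-driven choice of $(\lambda,k)$, including one made with knowledge of $\mu$. For $V=\infty$ and $m\ge C_0n^{5/3}$, one categorical feature and one privileged bit suffice to force error of order $n^{-1/3}$.

### 2.1 The Optimally Tuned Rate

Define the worst-case risks under oracle tuning,
$$\mathcal R(\lambda)=\sup_{\mathcal P(V)}\mathbb E\inf_{k\ge0}\ell_{k,\lambda},\qquad \mathcal R_\star=\sup_{\mathcal P(V)}\mathbb E\inf_{\lambda\ge0,\;k\ge0}\ell_{k,\lambda}.$$

**Theorem 2.3 (Optimally Tuned Rate).** *For all $m\ge n$ and $V\in[1,\infty]$,*
$$\frac{c}{\sqrt{\log n}}\sqrt{\frac Qn}\;\le\;\mathcal R_\star\;\le\;C\log N\sqrt{\frac Qn}.$$
*The upper bound is attained by a pair $(\lambda,k)$ that depends only on $(n,m,V)$.*

**Remark 2.4 (Three Regimes).** Up to logarithms, the theorem reads as follows.

| Smallest of $m/n,\ V,\ n^{1/3}$ | An optimal $\lambda$ | Risk |
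|---|---|---|
| $m/n$ | $0$ | $\sqrt m/n$ |
| $V$ | $m/(nV)$ | $\sqrt{V/n}$ |
| $n^{1/3}$ | $m/n^{4/3}$ | $n^{-1/3}$ |

In the first regime, the order $\sqrt N/n$ from the bounds of SHK is correct, so more unlabeled data makes the worst case polynomially worse. In the other two regimes that order can be improved, but only to the values shown.

### 2.2 The Risk Curve

SHK observe in experiments that the test error is U-shaped in $\lambda$. The worst-case curve is
$$\Phi(\lambda)=\min\Big\{1,\ \sqrt{\kappa/n}+\min\big\{t,\;V\sqrt{t/n}\big\}\Big\},$$
where the inner minimum is zero if $t=0$.

**Theorem 2.5 (Worst-Case Risk Curve).** *If $\lambda=0$ or $1\le\lambda\le m/n$, then*
$$\frac{c\,\Phi(\lambda)}{\log^3n}\;\le\;\mathcal R(\lambda)\;\le\;C\,\Phi(\lambda)\log N .$$
*The upper bound holds for all $\lambda\le m/n$, and the lower bound for all $\lambda\ge1$.*

**Remark 2.6 (What Coupling Gains).** Suppose $Q=V$. At $t=1/2$ the rate is $V/\sqrt n$, and the best weight improves it to $\sqrt{V/n}$. Tuning therefore replaces the factor $V$ lost against labeled-only learning by its square root.

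If $V=\infty$ and $m\ge n^2$, neither $\lambda=0$ nor any weight with $t\ge1/2$ gives a polynomial rate. The interior choice $t=n^{-1/3}$ gives $n^{-1/3}$, up to logarithms.

## 3. Residual-Form Extension

The loss comes from the variables in which AFS alternates. Writing $g=f+d$ gives
$$\hat{\mathcal L}(f,f+d)=\sum_L(Y-f)^2+\sum_Ud^2+\lambda\sum_L(Y-f-d)^2 .$$
*Residual AFS* alternates forward selection for $f$ over $\mathcal D_f$ and for $d$ over $\mathcal D_g$. It still scans each dictionary once per iteration. A change in $f$ now carries $g$ with it and incurs no disagreement penalty.

This device is the non-centered parametrization of hierarchical models (Papaspiliopoulos, Roberts and Sköld, 2007). Yamamoto and Wainwright (2026) also use a teacher that fits residuals.

**Theorem 3.1 (Residual AFS Rate).** *For $0\le\lambda\le m/n$, there is a deterministic $k$ for which Residual AFS satisfies*
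$$\sup_{\mathcal P(V)}\mathbb E\|Tf_k-\mu\|^2\le C\log N\,\Big(n^{-1/2}+\min\big\{t,\;V\sqrt{t/n}\big\}\Big).$$
*No estimator has worst-case risk below $cn^{-1/2}$ on $\mathcal P(V)$.*

For these weights, Residual AFS is thus minimax up to a logarithm whenever $t\le\max\{V^{-2},n^{-1/2}\}$. At $\lambda=0$ it is exactly labeled-only forward selection.

## 4. Conclusion

The exact coupled minimizer interpolates between labeled-only and Two-Stage learning, but its greedy counterpart can be polynomially worse than both at every tuning. Its best worst-case rate is $\sqrt{Q/n}$, up to logarithms. Any further polynomial improvement requires stronger assumptions or a different algorithm.

**Limitations.** The results are worst-case statements for the square loss, and they are sharp up to powers of $\log N$. We have not determined $\mathcal R(\lambda)$ completely for $0<\lambda<1$ or $\lambda>m/n$. Theorems 2.1 and 2.3 do cover those weights.

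## Appendix A. Proofs of the Upper Bounds

### A.1 Two Lemmas

The first lemma is Theorem 3.1 of SHK with each atom charged its own norm. We include a version of their proof. Let $H_k=\sum_{j\le k}1/j$.

**Lemma A.1.** *Run alternating forward selection on a vector $y$ in a Euclidean space, with two finite dictionaries and block iterates $F_k,G_k$. If $h=\sum c_\phi\phi$ is a combination of atoms and $M=\sum|c_\phi||\phi|$, then*
$$|y-F_k-G_k|^2\le|y-h|^2+16M^2H_k/k .$$

*Proof.* Put $r_j=y-F_j-G_j$ and $e_j=|r_j|^2-|y-h|^2$. Put $\alpha_j=|F_j-F_{j-1}|$ and $\beta_j=|G_j-G_{j-1}|$. Then $\epsilon_j^2:=\alpha_j^2+\beta_j^2=e_{j-1}-e_j$.

Each step does at least as well as a line search along any atom of its dictionary. Hence $|\langle r_{j-1},\phi\rangle|\le(\alpha_j+\beta_j)|\phi|$ for every atom, and $|\langle r_{j-1},h\rangle|\le\sqrt2M\epsilon_j$. Since $r_{j-1}\perp G_{j-1}$,
$$e_{j-1}\le2\langle r_{j-1},\,r_{j-1}-(y-h)\rangle\le2\sqrt2M\epsilon_j-2\langle r_{j-1},F_{j-1}\rangle .$$
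We may assume $e_k>0$. Then $\epsilon_1^2\le e_0$, so the case $j=1$ gives $e_0\le8M^2$.

The first-block refit gives $2\langle r_{j-1},F_{j-1}\rangle=|F_j|^2-|F_{j-1}|^2-\alpha_j^2$. Using $e_j\le e_{j-1}-\alpha_j^2$ and summing, we get
$$\Sigma:=\sum_{j=1}^ke_j\le2\sqrt2M\sum_{j=1}^k\epsilon_j .$$
Also $\sum_{j\le k}j\epsilon_j^2\le e_0+\Sigma$. Cauchy–Schwarz now yields $\Sigma^2\le8M^2H_k(8M^2+\Sigma)$. Thus $ke_k\le\Sigma\le16M^2H_k$. ∎

The second lemma is a standard offset bound (Liang, Rakhlin and Sridharan, 2015).

**Lemma A.2.** *Let $P_r$ be the empirical measure of $r$ i.i.d. samples. Let $\mathcal H$ be a class of functions with $|h|\le4$ whose empirical $L^1$ covering number at radius $1/r$ is always at most $\mathcal N$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\ r\big\{(P-P_r)h-Ph^2/32\big\}\le C(1+\log\mathcal N).$$

*Proof.* With $\tilde h=h-h^2/64$, the expression in braces equals $(P-P_r)\tilde h-(P+P_r)h^2/64$. Symmetrization bounds the expectation by $2\,\mathbb E\sup_h\sum_i(\sigma_i\tilde h_i-h_i^2/64)$, where the $\sigma_i$ are independent signs and $h_i$ is the value at the $i$th sample.

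Passing to a cover costs $O(1)$. Since $|\tilde h|\le2|h|$, each remaining sum $Z$ satisfies $\mathbb E_\sigma e^{Z/128}\le1$. The expected maximum is therefore at most $128\log\mathcal N$. ∎

### A.2 Upper Bounds in Theorems 2.3, 2.5 and 3.1

Assume $\lambda\le m/n$, so that $t\le1/2$.

**Step 1. From objective to risk.** Let $\mathcal L$ be the expectation of $\hat{\mathcal L}$ at a fixed pair, and let $g^\star=\mu+t(\eta-\mu)$. Put $u=f-\mu$ and $v=g-g^\star$. As in SHK, expanding squares and using $mt=n\lambda(1-t)$ gives
$$\mathcal L(f,g)-\mathcal L(\mu,g^\star)=n\|u\|^2+m\|u-v\|^2+n\lambda\|v\|^2\ge(n+mt)\|u\|^2\ge\tfrac12n(1+\lambda)\|u\|^2. \tag{1}$$

Let $f$ and $g$ range over clipped combinations of at most $2k$ atoms. A clipped $j$-dimensional linear space has empirical $L^1$ covering numbers at most $(C/\epsilon)^{2(j+1)}$ (Györfi et al., 2002, Theorems 9.4 and 9.5). Taking a union over the choices of atoms, Lemma A.2 applies with $\log\mathcal N\le Ck\log N$ to each of
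$$(Y-f)^2-(Y-\mu)^2,\qquad(g-f)^2-(g^\star-\mu)^2,\qquad(Y-g)^2-(Y-g^\star)^2 .$$
These are bounded in absolute value by $4|u|$, $4|u-v|$ and $4|v|$, respectively. The three offsets, with the last weighted by $\lambda$, therefore total at most half the excess loss in (1). Clipping does not increase $\hat{\mathcal L}$, so
$$\mathbb E\,\ell_{k,\lambda}\le\frac{Ck\log N}{n}+\frac{4\,\mathbb E[\hat{\mathcal L}(f_k,g_k)-\hat{\mathcal L}(\mu,g^\star)]}{n(1+\lambda)}. \tag{2}$$

**Step 2. Two comparators.** The objective is the squared Euclidean distance from $(Y_L,0,\sqrt\lambda\,Y_L)$ to $(f_L,\,f_U-g_U,\,\sqrt\lambda\,g_L)$. In this embedding, an atom $\phi$ of either model has expected squared norm at most $2m\|\phi\|^2$. We apply Lemma A.1 to two pairs, bounding $\mathbb EM^2$ by Minkowski's inequality.

- The pair $(\mu,g^\star)$ has no excess loss, and $\mathbb EM^2\le2m(2+tV)^2$.
- The pair $(\mu,\mu)$ has excess loss $(m+n\lambda)t^2\|\eta-\mu\|^2\le n\lambda t$, and $\mathbb EM^2\le8m$.

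Since $mt\le n\lambda$, inequality (2) becomes
$$\mathbb E\,\ell_{k,\lambda}\le C\Big(\frac{k\log N}n+\frac{\kappa H_k}k+t\min\Big\{1,\frac{V^2H_k}k\Big\}\Big). \tag{3}$$
Take $k=\lceil\sqrt{n\kappa}\,\rceil$ if $V^2\ge nt$, and $k=\lceil\sqrt{n(\kappa+tV^2)}\,\rceil$ otherwise. In both cases $k\le N$. Together with $\ell_{k,\lambda}\le4$, this proves the upper bound in Theorem 2.5.

**Step 3. Tuning.** If $Q=m/n$, take $\lambda=0$. Otherwise take $\lambda=m/(nQ)$, for which $\kappa\le Q$ and $t\le1/Q$. In each case $\Phi(\lambda)\le2\sqrt{Q/n}$, which proves the upper bound in Theorem 2.3.

**Step 4. Residual form.** For Residual AFS, a deployment atom $\psi$ embeds as $(\psi_L,0,\sqrt\lambda\,\psi_L)$. Its expected squared norm is $n(1+\lambda)\|\psi\|^2$. The comparators $(f,d)=(\mu,t(\eta-\mu))$ and $(\mu,0)$ then give (3) with $\kappa$ replaced by $1$. The corresponding choice of $k$ proves the upper bound in Theorem 3.1. ∎

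## Appendix B. Proofs of the Lower Bounds

Each step of AFS is a weighted least-squares problem. An unlabeled point has weight $1$, and its target is the other model's prediction. A labeled point has target $Y$ and weight $\omega$, where $\omega=1$ in the $f$-step and $\omega=\lambda$ in the $g$-step.

Let $E$ be the current span, and let $r$ be the residual of the targets after projection onto $E$. The step selects an eligible atom with the largest *gain* $\langle r,\phi\rangle^2/\operatorname{dist}(\phi,E)^2$, computed in the weighted sample inner product.

Our instances consist of disjoint regions of $X$-values, with each atom supported in one region. Refits therefore split over regions, which interact only by competing for selection. Unused probability is placed on a point where $Y$ and all atoms vanish. Where $W$ is unspecified, it is zero.

Write $\nu=m+n\lambda$ and $\tau=\max\{t,n/N\}$. Note that $\tau=t$ when $\lambda\ge1$. Fix a sufficiently small universal $\delta>0$. Constants in $O(\delta)$ do not depend on $\delta$.

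### B.1 A Universal Floor

Take $\lfloor\sqrt n\rfloor$ values of $X$, each of probability $1/n$, with their indicators as atoms. Let $Y$ equal a fixed sign at each value. This instance lies in $\mathcal P(V)$.

Each value receives no label with probability at least $1/4$, and then both AFS models remain zero there. If the signs are drawn independently at random, any estimator has mean squared error at least $1$ at such a value. Hence $\mathcal R_\star$, $\mathcal R(\lambda)$ and the minimax risk are all at least $cn^{-1/2}$. This completes the proof of Theorem 3.1.

### B.2 The Signal Region

This region has $s$ cells. Each cell has probability $q/n$ and consists of $N^4$ equally likely values of $X$. On the region, $Y=1$. Both dictionaries contain the indicators of all cells and all single values. The region contributes at most $s\sqrt{q/n}$ to $\|\mu\|_{\mathcal D_f}$.

Call the region *regular* if no two sample points in it share a value and each cell has $n'=(1\pm\delta)q$ labeled and $m'=(1\pm\delta)qm/n$ unlabeled points. If $q\ge C\log n$, Chernoff and union bounds give regularity with probability $1-O(n^{-2})$.

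Call a model *clean* if it has selected the indicators of all labeled points in the region, or else has selected no atom of the region other than such indicators.

**Lemma B.1.** *In a regular region, update a clean model with weight $\omega>0$ while the other model vanishes at the region's unlabeled points.*

*(a) Unselected labeled points have gain $\omega$, unlabeled points have gain $0$, and a cell has gain at most $(\omega n')^2/(\omega n'+m')$. Once all labeled points are selected, all gains in the region are $0$.*

*(b) If the model remains clean, it vanishes on the region except at labeled points.*

*(c) It remains clean if $\omega\le m/(2nq)$.*

*Proof.* If all labeled points are selected, the sum of their indicators fits every target in the region. The selected atoms are linearly independent on the sample, so this sum is the refit.

Otherwise, the refit is the sum of the selected indicators. A cell with $j$ unselected labeled points then has gain $(\omega j)^2/(\omega j+m')$, which increases with $j$. This proves (a) and (b).

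Under (c), that gain is less than $\omega^2n'^2/m'\le\omega$. An unselected labeled point therefore beats every cell. ∎

Induction on $k$ gives
$$\ell_{k,\lambda}\ge\frac{sq}{2n}\quad\text{for all }k,\qquad\text{whenever }\max\{1,\lambda\}\le\frac m{2nq}. \tag{4}$$
This includes $\lambda=0$, where the $g$-step sees only zero targets in the region.

We also use *simple cells*. A simple cell is a single value of $X$ with $Y=1$, and its indicator is its only atom. Suppose its counts $n',m'$ are within a factor $1\pm\delta$ of their means. On such a cell, $0\le g_k\le f_k+\lambda n'/(\lambda n'+m')$ and $0\le f_{k+1}\le g_k+n'/(n'+m')$. Hence
$$0\le f_{k+1}\le f_k+3\tau . \tag{5}$$

### B.3 The Nuisance Region

This region has $K$ cells. Each is a single value $x$ of probability $1/(4K)$. Given $X=x$, let $W\sim\operatorname{Bernoulli}(4/5)$ and
$$Y=a(5W-4)+\xi ,$$
where $0<a\le1/8$ and $\xi$ is independent and uniform on $\{\pm1/2\}$. Both dictionaries contain $\mathbf 1_x$, and $\mathcal D_g$ also contains $W\mathbf 1_x$. Here $\mu=0$, and the region contributes at most $5a\sqrt K$ to $\|\eta-\mu\|_{\mathcal D_g}$.

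Within a cell, let $n_w$ and $m_w$ count the labeled and unlabeled points with $W=w$, and let $N_x$ be the total count. Let $\bar Y_w$ and $\bar\xi_w$ be the labeled means. Put $\zeta=\sqrt{K/n}$. Call the cell *good* if
$$n_1\ge4n_0,\qquad m_1\ge4m_0,\qquad\bar\xi_0\ge\zeta,\qquad\bar\xi_1\ge\zeta .$$

Call the region *regular* if at least $cK$ cells are good and every cell satisfies the following.

- All four counts are within a factor $1\pm\delta$ of their means.
- $|\bar\xi_w|\le\delta a$ for both $w$.
- $(\sum_wn_w\bar Y_w)^2\le C(n_0+n_1)\log n$.

If $\min\{K,\,na^2/K\}\ge C\log n$, regularity has probability $1-O(n^{-2})$. The listed conditions follow from Chernoff's and Hoeffding's inequalities. Given labeled and unlabeled cell totals near their means, the cells are good independently. Each is good with probability bounded below, by the central limit theorem. A further Chernoff bound gives $cK$ good cells. We assume regularity from now on.

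On the subcell $(x,w)$, the $g$-step has total weight $\nu_w=m_w+\lambda n_w$ and mean target
$$z_w=(1-t_w)f_k(x)+t_w\bar Y_w,\qquad t_w=\lambda n_w/\nu_w=(1+O(\delta))\,t .$$
The value $f_k(x)$ is zero until $f$ selects $\mathbf 1_x$. From then on it equals
$$\frac1{N_x}\sum_w\big(n_w\bar Y_w+m_w\,g_{k-1}(x,w)\big). \tag{6}$$

A cell is *untouched* if $g$ has selected neither of its atoms. The $g$-step *opens* an untouched cell by selecting $W\mathbf 1_x$, and then *closes* it by selecting $\mathbf 1_x$.

**Lemma B.2.** *Let $\lambda\ge1$ and $\Gamma=\nu t^2a^2/(4K)$. In an untouched cell, opening has gain in $[0.7\Gamma,0.9\Gamma]$, and $\mathbf 1_x$ has $g$-gain at most $0.1\Gamma$. Closing a cell opened in the previous iteration has gain at least $2\Gamma$.*

*Proof.* The labeled part of (6) is $O(\delta an/N)=O(\delta at)$. In an untouched cell, therefore, $z_1=(1+O(\delta))ta$ and $z_0=(-4+O(\delta))ta$. The two gains are
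$$\nu_1z_1^2=(4/5+O(\delta))\Gamma,\qquad\frac{(\nu_0z_0+\nu_1z_1)^2}{\nu_0+\nu_1}=O(\delta^2)\Gamma .$$
In the iteration after opening, (6) gives $f_k(x)\le(4/5+O(\delta))ta$. Hence $z_0\le(-16/5+O(\delta))ta$. The closing gain is $\nu_0z_0^2\ge(256/125-O(\delta))\Gamma$. ∎

The next lemma holds for every order of selection and every $\lambda$. It lets one event control all the greedy paths.

**Lemma B.3.** *Let $x$ be good. Then $\mathbf 1_x$ has positive $f$-gain until $f$ selects it. If both models have selected all their atoms in this cell by iteration $k_1$, then for all $j\ge0$,*
$$f_{k_1+j}(x)\ge\zeta\,(1-e^{-\tau j/2}).$$

*Proof.* Goodness gives $\sum_wu_w\bar Y_w\ge\zeta\sum_wu_w$ whenever $u_1\ge4u_0\ge0$. This applies to $u_w=n_w$. It also applies to $u_w=m_wt_w=\lambda n_wm_w/(m_w+\lambda n_w)$, which is nondecreasing and homogeneous of degree one in $(n_w,m_w)$.

Suppose $f_k(x)\ge0$. We claim that $\sum_wm_wg_k(x,w)\ge0$. There are four cases, according to the atoms that $g$ holds in the cell.

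- With no atom, the sum is $0$.
- With $W\mathbf 1_x$ alone, it is $m_1z_1\ge0$.
- With $\mathbf 1_x$ alone, $g_k$ is a convex combination of $f_k(x)$ and the positive labeled mean.
- With both atoms, it is $\sum_wm_wz_w\ge\sum_wm_wt_w\bar Y_w\ge0$.

So (6) is positive at the next iteration. By induction, $f_k(x)\ge0$ for all $k$, and the first assertion follows.

For $k\ge k_1$, (6) gives
$$f_{k+1}(x)\ge(1-\theta)f_k(x)+\theta\zeta,\qquad\theta=\frac1{N_x}\sum_w(n_w+m_wt_w)\in[\tau/2,1].$$
Iterating proves the second assertion. ∎

### B.4 Proof of Theorem 2.1

Combine a signal region and a nuisance region with
$$s=\lfloor\sqrt{n/Q}\rfloor,\qquad q=\frac Q{2048},\qquad K=\lfloor\sqrt{nQ}\rfloor,\qquad a=\frac18\sqrt{\frac{QK}n}.$$
Since $Q\le n^{1/3}$, we have $a\le1/8$. Also $s\sqrt{q/n}\le1$ and $5a\sqrt K\le Q\le V$, so the instance lies in $\mathcal P(V)$.

As $na^2/K=Q/64$, both regions are regular with probability at least $1-1/n$. We work on this event, which does not depend on $\lambda$. The signal region then has at most $K$ labeled points, and
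$$\frac{sq}n\asymp\frac Kn\asymp\sqrt{\frac Qn},\qquad\frac{(\lambda n')^2}{\lambda n'+m'}=\Big(\frac18+O(\delta)\Big)\Gamma . \tag{7}$$
Because $2q\le m/n$, inequality (4) proves (i) for $\lambda\le1$. Assume $\lambda>1$.

**Step 1. The nuisance cells come first.** We claim that the following holds until the last nuisance cell is closed. Both models stay clean. The $g$-step closes the cell opened in the previous iteration, if there is one. Otherwise it selects a labeled signal point or opens a cell.

We argue by induction. The $f$-step stays clean by Lemma B.1(c). In the $g$-step, Lemma B.1 and (7) show that signal cells have gain at most $0.2\Gamma$. Unselected labeled signal points have gain $\lambda$, and unlabeled ones have gain $0$.

Suppose a cell was just opened. Any unselected labeled point lost to that opening, so its gain is at most $0.9\Gamma$. By Lemma B.2, closing the cell wins.

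Otherwise every nuisance cell is untouched or closed, and at least one is untouched. Opening it has gain at least $0.7\Gamma$, so the winner is an opening or a labeled point. This proves the claim.

Let $k_0\ge2K$ be the iteration in which the last cell is closed. Up to $k_0$, each $f$-step with positive gain selects a labeled signal point or a nuisance cell. There are at most $2K$ such atoms. By Lemmas B.1 and B.3, a positive gain is available until $f$ holds all labeled signal points and all good cells. Hence $f$ holds them all by iteration $k_0$.

**Step 2. The signal needs further time.** Let $h_j$ be the maximum of $|f_{k_0+j}|$ over the signal region with its labeled points removed. On that set, $f_k=0$ for all $k\le k_0$.

In a fit by cell and point indicators, each selected point receives its target. If a cell is selected, its other values receive the weighted mean target of its unselected sample points. If it is not selected, they receive zero.

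The model $g_{k_0+j}$ holds at most $j$ unlabeled points. For $j\le1/(6t)$, we have $j\le N/(6n)\le m'/2$. So at every unlabeled signal point,
$$|g_{k_0+j}|\le h_j+\frac{\lambda n'}{\lambda n'+m'/2}\le h_j+3t .$$
Since $f$ holds all the labeled points, it follows that $h_{j+1}\le h_j+3t$. Thus $h_j\le1/2$ for $j\le1/(6t)$, and
$$\ell_{k,\lambda}\ge\frac{sq}{8n}\qquad\text{for }k\le k_0+\frac1{6t}.$$

**Step 3. By then the noise has been fitted.** For larger $k$, Lemma B.3 gives $f_k(x)\ge\zeta(1-e^{-1/12})$ on every good cell. These cells have total probability bounded below, so $\ell_{k,\lambda}\ge cK/n$. With (7), this proves (i).

**Step 4. The benchmarks.** Note that $na^2/(4K)=8q$. In labeled-only forward selection, a signal cell has gain $(1\pm\delta)q$. A point has gain at most $1$, and a nuisance cell has gain $O(\delta^2)q$. The first $s$ steps therefore select the signal cells and return $\mu$.

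For the Two-Stage teacher, opening and closing have gains of order $q$. While any of the $2K+s$ atoms other than signal points is unselected, one of them has gain exceeding $1$. After $2K+s$ steps, the teacher thus equals $1$ on the signal region and $\bar Y_w$ on each nuisance subcell.

For the student, a signal cell then has gain $(1\pm\delta)qN/n$. A point has gain at most $1$, and a nuisance cell has gain $O(\delta^2)qN/n$. Again $s$ steps return $\mu$. This proves (ii).

**Step 5. One privileged bit.** Suppose $m\ge C_0n\sqrt{nQ}$. Replace each signal cell by a simple cell of the same probability. Step 4 is unchanged.

If $\lambda\le1$, both models hold all their atoms by iteration $k_0=3K$. By (5), $f_k\le9Kn/N\le1/4$ on the signal cells for $k\le k_0$.

If $\lambda>1$, a signal cell not yet selected by $g$ has $f_k\le n'/(n'+m')\le1/4$. Its $g$-gain is at most
$$\frac{(2\lambda n')^2}{\lambda n'+m'}=\Big(\frac12+O(\delta)\Big)\Gamma .$$
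By Lemma B.2, the first $k_0=2K$ iterations open and close all nuisance cells. By then $f$ holds all of its $K+s$ atoms.

In both cases, (5) keeps $f_k\le3/4$ on the signal cells for $k\le k_0+1/(6\tau)$. For larger $k$, Lemma B.3 applies as in Step 3. ∎

The lower bound in Theorem 2.3 follows from Theorem 2.1 when $Q\ge C_0\log n$, and from Section B.1 otherwise.

### B.5 Lower Bound in Theorem 2.5

**Step 1. The decreasing term.** Use a signal region alone, with $q=\min\{\kappa/2,\,n/4\}$ and $s=\lfloor\sqrt{n/q}\rfloor$. Apply (4) if $q\ge C\log n$, and use Section B.1 otherwise. For every $\lambda\ge0$, this gives
$$\mathcal R(\lambda)\ge\frac{c}{\sqrt{\log n}}\min\Big\{1,\sqrt{\frac{1+\kappa}n}\Big\}. \tag{8}$$

It remains to show $\mathcal R(\lambda)\ge c\rho/\log^3n$ for $\lambda\ge1$, where $\rho=\min\{t,V\sqrt{t/n}\}$. Since $1/t\le1+2\kappa$, inequality (8) lets us assume $\rho\ge(nt)^{-1/2}$. Then
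$$t\ge n^{-1/3},\qquad n\rho\ge\sqrt n,\qquad tn\rho\ge n^{1/3}.$$
All $o(\cdot)$ estimates below are uniform as $n\to\infty$.

**Step 2. The instance.** We make $f$ acquire a bias that $g$ does not correct until the nuisance region is exhausted. Take a nuisance region with
$$a=\tfrac18\sqrt{\rho/t},\qquad K=\lfloor n\rho/\log^3n\rfloor ,$$
and put $J=\lfloor K\log n\rfloor$. Note that $tK\to\infty$. Add three values of $X$.

- $S$ is a simple cell of probability $c_0\rho$, where $c_0$ is a small universal constant.
- $A$ has probability $1/4$, and $Y=0$ there.
- $B$ has probability $1/4$. There, $W=(\sigma,I)$ is uniform on $\{\pm1\}\times\{1,\dots,J\}$ and $Y=a\sigma$.

Both dictionaries receive $\mathbf 1_S$, $\mathbf 1_A$ and $\psi=\mathbf 1_A+J^{-1/2}\mathbf 1_B$. The dictionary $\mathcal D_g$ also receives
$$\phi=(1+\sqrt t\,\sigma)\mathbf 1_B,\qquad\phi_i=\sigma\,\mathbf 1\{X=B,\ I=i\}\quad(1\le i\le J).$$
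Here $\mu=\mathbf 1_S$. Since $a\sqrt J\le V/(8\log n)$, we have $\|\eta-\mu\|_{\mathcal D_g}\le5a\sqrt K+a\sqrt J/2\le V$. The instance thus lies in $\mathcal P(V)$.

With probability $1-o(1)$, the following hold.

- The nuisance region is regular.
- The labeled and unlabeled counts at $S$, at $A$ and in each set $\{X=B,I=i\}$ are within a factor $1\pm\delta$ of their means.
- The labeled and unlabeled means of $\sigma$ on $B$ are $O(\sqrt{\log n/n})=o(t)$.

On this event, we claim that AFS follows a fixed schedule. The model $f$ selects $\mathbf 1_S$, $\psi$ and $\mathbf 1_A$ in iterations $1,2,3$. The model $g$ selects $\phi$ and $\mathbf 1_S$ in iterations $1,2$. It then opens and closes nuisance cells until iteration $k_0=2K+2$.

**Step 3. The iterates under the schedule.** On $B$, write $f_k=\beta_k$ and $g_k=\gamma_k\phi$. Let $n_B,m_B$ be the counts there. Then $\beta_1=0$, and
$$D:=\lambda\sum_L\phi^2+\sum_U\phi^2=(\lambda n_B+m_B)(1+t+o(t)),$$
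$$\sum_LY\phi=an_B(\sqrt t+o(t)),\qquad\sum_U\phi=m_B(1+o(t)).$$
The $g$-refit is $\gamma_k=\gamma_1+p\beta_k$, where $\gamma_1=\lambda\sum_LY\phi/D$ and $p=\sum_U\phi/D$. Hence $\gamma_1\asymp at^{3/2}$, $0<p<1$ and $1-p\asymp t$.

In iteration $k+1$, the $f$-targets vanish on $A$. Their mean on $B$ is
$$\frac{\sum_LY\mathbf 1_B+\gamma_k\sum_U\phi}{n_B+m_B}=b+(1-\theta)\beta_k .$$
Because $n/N\le\min\{t,1/2\}$, we have $b\asymp at^{3/2}$, $\theta\asymp t$ and $0<\theta<1$.

Fitting $\psi$ alone gives $0\le\beta_2\le b$ and $f_2(A)=O(bJ^{-1/2})$. From iteration $3$ on, the span of $f$ contains both $\mathbf 1_A$ and $\mathbf 1_B$. So $f_k(A)=0$ and $\beta_k=b+(1-\theta)\beta_{k-1}$. Therefore
$$\frac b\theta\big(1-(1-\theta)^{k-2}\big)\le\beta_k\le\frac b\theta\asymp a\sqrt t\asymp\sqrt\rho\qquad(2\le k\le k_0). \tag{9}$$

**Step 4. The schedule is greedy.** We check each selection, assuming that the earlier ones followed the schedule.

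*The $f$-steps.* In iterations $1$ to $3$, nuisance cells have gain $O((n/N)\log n)$.

- In iteration $1$, the same bound holds for $\psi$ and $\mathbf 1_A$. The atom $\mathbf 1_S$ has gain $\asymp c_0\rho n^2/N$ and wins.
- In iteration $2$, $\mathbf 1_A$ has gain $0$. The atom $\psi$ has gain $\asymp Nb^2/J\gtrsim(n/N)\log^2n$ and wins.
- In iteration $3$, $\mathbf 1_A$ has gain $\gtrsim Nb^2$ and wins.

*The $g$-steps.* By Step 3, the residual on $B$ is $O(a)$ at labeled points and $O(at)$ at unlabeled points. On $A$, it is $0$ at labeled points and $O(atJ^{-1/2})$ at unlabeled points.

Recall that $n\lambda=\nu t$. The residual therefore has inner product $O(\nu ta/J)$ with each $\phi_i$, and $O(\nu taJ^{-1/2})$ with $\psi$ and $\mathbf 1_A$.

By Cauchy–Schwarz on the support of $\phi_i$, its squared distance from $\operatorname{span}\phi$ is $\gtrsim\nu/J$. For $\psi$ and $\mathbf 1_A$ the squared distance is $\gtrsim\nu$, since $\phi$ vanishes on $A$. All these atoms thus have gain $O(\nu t^2a^2/J)=o(\Gamma)$.

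In iteration $1$, $\phi$ has gain $\gamma_1^2D\asymp\nu t^2\rho$. In iterations $1$ and $2$, $\mathbf 1_S$ has gain $\asymp c_0\nu t^2\rho$. Both dominate $\Gamma\asymp\nu t\rho/K$. For small $c_0$, the first two selections are therefore $\phi$ and $\mathbf 1_S$. Lemma B.2 gives the rest of the schedule.

**Step 5. Every iterate has large risk.** There are three ranges of $k$.

- Let $k\le\max\{2,1/(6t)\}$. For $k\le2$, $f_k(S)$ is at most the labeled fraction of $S$. Together with (5), this gives $f_k(S)\le2/3$, so $\ell_{k,\lambda}\ge c\rho$.
- Let $\max\{2,1/(6t)\}<k\le k_0$. Then $k-2\ge1/(18t)$, so (9) gives $\beta_k\ge c\sqrt\rho$. As $\mu(B)=0$, again $\ell_{k,\lambda}\ge c\rho$.
- Let $k>k_0$, and put $k_1=k_0-\lceil1/t\rceil\ge K+3$. By iteration $k_1$, $f$ holds all its atoms, and all but $\lceil1/t\rceil=o(K)$ nuisance cells are closed. Lemma B.3 gives $\ell_{k,\lambda}\ge cK/n$.

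Thus $\inf_k\ell_{k,\lambda}\ge c\rho/\log^3n$ with probability $1-o(1)$. Together with (8), this proves the lower bound. ∎
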